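# Lipschitz Stability and Smoothing without Nondegeneracy for Bilevel Programs with Symmetric Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bilevel program whose lower level is protected against ellipsoidal uncertainty has second-order cone constraints. Smoothing methods for such programs have been analyzed under nonsingularity assumptions that fail whenever the lower-level multiplier is not unique.

We find an exact replacement for these assumptions. Consider a convex lower-level problem over a symmetric cone, with $C^2$ data, a strongly convex objective and Slater's condition. We prove that three properties are equivalent: the solution is locally Lipschitz in the upper-level variable and the canonical perturbations; its Chen–Harker–Kanzow–Smale smoothings have uniformly bounded derivatives in these parameters; and the constraint Jacobian has locally constant rank on an explicit family of subspaces indexed by Young diagrams. For nonconvex problems under Robinson's constraint qualification, the same rank condition is exactly what separates Lipschitz stability from uniform stability under tilts. Under the rank condition and upper-level linear independence, the smoothing method for the convex case has bounded multipliers and Clarke stationary limits. Without the rank condition, the convex problem over a product of second-order cones has the sharp pointwise Hölder exponent $2^d/(2^{d+1}-1)$, where $d$ nonpolyhedral cones are active at their vertices.

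**Contents:** 1 Introduction; 2 Preliminaries; 3 The rank condition; 4 Lipschitz stability; 5 Smoothing method; 6 Stability without the rank condition; 7 Concluding remarks

## 1 Introduction

A bilevel program with a convex lower level is commonly treated as a Mathematical Program with Equilibrium Constraints (MPEC), through the KKT conditions of that level. Smoothing methods [7] replace these conditions by differentiable equations. Their behavior depends on how sensitive the smoothed solution is to the upper-level variable.

When the lower-level data are only known to lie in ellipsoids, the robust counterpart is a Second-Order Cone Program (SOCP) [3]. Ejiri [6] proposed a smoothing method for the resulting MPEC, and Yan and Fukushima [23] treated general symmetric cones. The analysis in [6] uses a full rank condition and two nonsingularity conditions on the KKT system, and its convergence theorem presupposes that the multipliers have an accumulation point. That work ends by asking for conditions based directly on the lower-level optimality conditions. The question matters because its assumptions force the lower-level multiplier to be unique. They already fail when three robust constraints are active in the plane.

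Behind this question lies a basic problem of sensitivity analysis: when is the *primal* solution of a conic program a Lipschitz function of the data? For the primal–dual pair at a local minimizer, the answer is nondegeneracy together with the strong second-order condition [4, 19]. For the primal solution of a nonlinear program, the Mangasarian–Fromovitz and strong second-order conditions are not enough [16], but adding a constant rank condition suffices [10, 15]. Levy, Poliquin and Rockafellar [9] gave an abstract coderivative criterion. For second-order and semidefinite cones it has been made explicit under nondegeneracy [13, 14]. Degenerate SOCPs have been analyzed when only the objective is tilted [2], and conic constant rank conditions have been used to derive optimality conditions [1]. We know of no explicit criterion for degenerate conic programs whose constraints move.

In this paper we give such a criterion, called condition (R), for all symmetric cones and $C^2$ data. It requires neither a unique multiplier nor strict complementarity. Lipschitz stability always refers to the upper-level variable together with right-hand side and tilt perturbations.

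- Under Robinson's constraint qualification, a stationary point is Lipschitz stable if and only if it is uniformly stable under tilts and (R) holds (Theorem 1).
- For convex problems with a strongly convex objective and Slater's condition, (R) alone is equivalent to Lipschitz stability. It is also equivalent to a uniform bound on the derivatives of the Chen–Harker–Kanzow–Smale (CHKS) smoothing (Theorem 2). This fails for the other smoothing function named in [6].
- In that setting, (R) and upper-level linear independence give convergence of the smoothing method, including boundedness of the multipliers (Theorem 3).
- In the same convex setting, we find the sharp pointwise Hölder exponent for second-order cones when (R) is not assumed (Theorem 4).

Two earlier ideas are used. The separation of tilts from constraint perturbations follows [9, 12]. Our main estimate is a conic analogue of the Dikin–Stewart–Todd bound on scaled projections [17, 21], whose behavior under matrix perturbations was studied by Wei [22]. For nonpolyhedral cones the eigenspaces of the scaling rotate, and the task is to identify exactly which subspaces can carry dominant weights.

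Section 2 introduces the problem and the algebraic tools. Section 3 defines (R) and proves the main estimate. Sections 4 and 5 treat stability and smoothing, and Section 6 gives the Hölder exponent. Section 7 closes with some remarks.

## 2 Preliminaries

### 2.1 Bilevel program and its perturbations

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$. Products of half-lines, second-order cones and semidefinite cones are examples. Put $\mathbb E=\Re^m\times\mathbb V$. For $\pi=(x,p,q)$, consider

$$\mathrm Q(\pi):\quad \min_{y\in\Re^n}\ g(x,y)-q^\top y\quad\text{s.t.}\quad F(x,y)+p\in\{0\}\times\mathcal K,$$

where $g$ and $F=(h,G)$ are twice continuously differentiable. The bilevel program is

$$\mathrm P:\quad \min\ f(x,y)\quad\text{s.t.}\quad x\in X,\quad y\text{ solves }\mathrm Q(x,0,0),$$

with $f$ continuously differentiable. The lower level in [6] has $F(x,y)=(A(x)y+b(x),\,y)$.

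Let $J(x,y):\Re^n\to\mathbb E$ be the derivative of $F$ in $y$, and let $J^*$ be its adjoint. A point $y$ is *stationary* for $\mathrm Q(\pi)$ if some multiplier $\lambda=(\zeta,\eta)\in\mathbb E$ satisfies

$$\nabla_y g(x,y)-q=J(x,y)^*\lambda,\qquad F(x,y)+p=(0,s),\qquad s,\eta\in\mathcal K,\quad \langle s,\eta\rangle=0. \tag{1}$$

We fix $\bar\pi=(\bar x,0,0)$ and a stationary point $\bar y$ of $\mathrm Q(\bar\pi)$, with multiplier set $\Lambda$. Write $\bar J=J(\bar x,\bar y)$, $\bar s=G(\bar x,\bar y)$ and $\bar v=\nabla_yg(\bar x,\bar y)$. Each result states which of the following assumptions it uses.

**A 1.** *If $\bar J^*(\zeta,\eta)=0$, $\eta\in\mathcal K$ and $\langle\bar s,\eta\rangle=0$, then $(\zeta,\eta)=0$.*

**A 2.** *There is $\kappa>0$ such that, for all $x$ near $\bar x$, $g(x,\cdot)$ is strongly convex with modulus $\kappa$, $h(x,\cdot)$ is affine, and $\langle\eta,G(x,\cdot)\rangle$ is concave for every $\eta\in\mathcal K$.*

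**A 3.** *The derivative of $h(\bar x,\cdot)$ is onto, and some $y$ satisfies $h(\bar x,y)=0$ and $G(\bar x,y)\in\operatorname{int}\mathcal K$.*

Assumption A1 is the dual form of Robinson's constraint qualification. It implies that $\Lambda$ is compact and that $\partial h/\partial y$ is onto near $(\bar x,\bar y)$. Assumptions A2 and A3 imply A1. They also imply that, for $\pi$ near $\bar\pi$, problem $\mathrm Q(\pi)$ has a unique solution $y_0(\pi)$, which is its only stationary point and is continuous in $\pi$ [5].

### 2.2 Jordan frames

We recall some facts from [8]. Let $\mathbb V$ have rank $r$, unit $e$ and an associative inner product. A *Jordan frame* is an ordered tuple $c=(c_1,\dots,c_r)$ of orthogonal primitive idempotents with sum $e$. The frames form a compact set. Every $z\in\mathbb V$ can be written as $z=\sum_i z_ic_i$ for some frame, and the numbers $z_i$ are its eigenvalues.

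Each frame gives an orthogonal decomposition

$$\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}(c),\qquad \mathbb V_{ii}(c)=\Re c_i,\qquad \mathbb V_{ij}(c)=\{a\mid c_i\circ a=c_j\circ a=a/2\}\quad(i\ne j).$$

The projections $a\mapsto a_{ij}$ onto these spaces are continuous in $c$.

For the second-order cone $\mathcal K^l$ with $l\ge3$, the frames are $\frac12(1,\pm v)$ with $\|v\|=1$. We regard $\mathcal K^2$ as a product of two half-lines. For symmetric matrices, $c_i=v_iv_i^\top$ for an orthonormal basis $(v_i)$. In a product algebra, $\mathbb V_{ij}(c)=\{0\}$ when $c_i$ and $c_j$ belong to different factors.

### 2.3 Reformulation of the KKT conditions into equations

For $\mu\ge0$, define

$$\phi_\mu(t)=\tfrac12\bigl(t+\sqrt{t^2+4\mu^2}\bigr),\qquad P_\mu(z)=\sum_i\phi_\mu(z_i)c_i .$$

Then $P_0$ is the projection onto $\mathcal K$, and $P_\mu$ is its CHKS smoothing. We have $\|P_\mu(z)-P_0(z)\|\le\mu\|e\|$. The elements $s=P_\mu(z)$ and $\eta=s-z$ have eigenvalues $s_i,\eta_i\ge0$ with $s_i\eta_i=\mu^2$.

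If $\mu>0$, or if no $z_i$ vanishes, then $P_\mu$ is smooth near $z$. Its derivative multiplies $\mathbb V_{ij}(c)$ by the divided difference of $\phi_\mu$ at $z_i,z_j$ [20]. We write this number as $1/(1+W_{ij})$. Direct calculation gives

$$W_{ij}=\frac{\mu^2}{s_is_j}=\frac{\eta_i}{s_j}\qquad(\mu>0), \tag{2}$$

$$W_{ij}=W_{ji}=\begin{cases}\infty,& z_i,z_j<0,\\ |z_i|/z_j,& z_i<0<z_j,\\ 0,& z_i,z_j>0\end{cases}\qquad(\mu=0). \tag{3}$$

For $w=(-\zeta,z)\in\mathbb E$, put $\Pi_\mu(w)=(0,P_\mu(z))$ and $\lambda=\Pi_\mu(w)-w$. Consider the system

$$\nabla_yg(x,y)-q-J(x,y)^*\bigl(\Pi_\mu(w)-w\bigr)=0,\qquad F(x,y)+p-\Pi_\mu(w)=0. \tag{4}$$

For $\mu=0$ it is equivalent to (1). For $\mu>0$ it is the CHKS-smoothed system of [6], written in the variable $z=s-\eta$. Its derivative in $(y,w)$ is

$$\mathcal L(u,\omega)=\bigl(Hu+J^*(I-D)\omega,\ \ Ju-D\omega\bigr), \tag{5}$$

where $D=\nabla\Pi_\mu(w)$ and $H=\nabla^2_{yy}(g-\langle\lambda,F\rangle)$. We shall also use (5) with other symmetric matrices $H$.

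Call $(x,p,y,w,\mu)$ *consistent* if it satisfies the second equation of (4). Its *deviation* is

$$\|(x-\bar x,\ p,\ y-\bar y,\ v-\bar v,\ \mu)\|,\qquad\text{where } v=J(x,y)^*(\Pi_\mu(w)-w).$$

**Lemma 1.**

1. *If $\mu>0$, $H$ is positive definite and $\partial h/\partial y$ is onto, then $\mathcal L$ is invertible.*
2. *Assume A1. Along any sequence of consistent tuples with deviation tending to zero, $w$ is bounded, and each of its accumulation points equals $(0,\bar s)-\lambda$ for some $\lambda\in\Lambda$.*

*Proof.* If $\mathcal L(u,\omega)=0$, then $u^\top Hu+\langle D\omega,(I-D)\omega\rangle=0$. Since $0\prec D\prec I$ on $\mathbb V$ and $D=0$ on $\Re^m$, both $u$ and the $\mathbb V$-component of $\omega$ vanish. Surjectivity of $\partial h/\partial y$ then gives $\omega=0$.

For the second statement, we have $s^k\to\bar s$, $\eta^k\in\mathcal K$, $\langle s^k,\eta^k\rangle=\mu_k^2\|e\|^2\to0$ and $J_k^*\lambda^k\to\bar v$. If $\lambda^k$ were unbounded, a limit of $\lambda^k/\|\lambda^k\|$ would contradict A1. Thus $\lambda^k$ is bounded, and its accumulation points satisfy (1). □

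## 3 The rank condition

Let $\lambda=(\zeta,\eta)\in\Lambda$. A frame $\bar c$ is *adapted* to $\lambda$ if

$$\bar s-\eta=\sum_i\bar z_i\bar c_i,\qquad \bar z_1\le\dots\le\bar z_r.$$

Let $\alpha$ be the number of negative $\bar z_i$, and let $\beta$ be the number of nonpositive ones. Thus $\alpha$ is the rank of $\eta$ and $r-\beta$ is the rank of $\bar s$. A set $Y\subseteq\{1,\dots,r\}^2$ is *admissible* for $\lambda$ if it has the following properties.

1. $Y$ is a symmetric Young diagram: if $(i,j)\in Y$, then $(j,i)\in Y$, and $(i',j')\in Y$ for all $i'\le i$, $j'\le j$.
2. $\{1,\dots,\alpha\}^2\subseteq Y\subseteq\{1,\dots,\beta\}^2$.
3. The first $\alpha$ rows of $Y$ coincide.

For any frame $c$, define

$$U_Y(c)=\Re^m\times\bigoplus_{i\le j,\ (i,j)\in Y}\mathbb V_{ij}(c).$$

**Condition (R).** *For every $\lambda\in\Lambda$, every adapted frame $\bar c$ and every admissible $Y$, the number*

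$$\dim J(x,y)^*U_Y(c)$$

*is constant for $(x,y,c)$ near $(\bar x,\bar y,\bar c)$. Here $c$ ranges over all Jordan frames, adapted or not.*

*Nondegeneracy* means that $\bar J^*$ is injective on $U_Y(\bar c)$ for $Y=\{1,\dots,\beta\}^2$. It implies (R), and it is implied by the full rank assumption of [6].

For the nonnegative orthant, (R) concerns the sets of active constraints that contain the equalities and the support of some multiplier. It requires their gradients to have constant rank, so it follows from the condition used in [10, 15].

The next proposition bounds the $u$-component of $\mathcal L^{-1}$. The $\omega$-component need not be bounded.

**Proposition 1.** *Assume A1 and (R), and let $0<\kappa_1\le\kappa_2$. There are $\Gamma,\delta>0$ such that*

$$\|u\|\le\Gamma\|\mathcal L(u,\omega)\|\qquad\text{for all }(u,\omega) \tag{6}$$

*at every consistent tuple with $\mu>0$ and deviation at most $\delta$, and for every symmetric $H$ with $\kappa_1I\preceq H\preceq\kappa_2I$.*

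*Proof.* Suppose not. Then there are consistent tuples with $\mu_k>0$ and deviation tending to zero, matrices $H_k$, and vectors with

$$\|u^k\|=1,\qquad \mathcal L_k(u^k,\omega^k)=(a^k,b^k)\to0.$$

Choose frames $c^k$ of $z^k$ with eigenvalues in nondecreasing order. By Lemma 1 we may assume that $u^k\to u$, $H_k\to\bar H$, $w^k\to(0,\bar s)-\lambda$ with $\lambda\in\Lambda$, and $c^k\to\bar c$. The frame $\bar c$ is adapted to $\lambda$. We may also assume that every weight $W_{ij}^k$, and every ratio of two weights, converges in $[0,\infty]$.

Divide the pairs with $W^k_{ij}\to\infty$ into classes. Two pairs belong to the same class when their ratio has a finite positive limit. Number the classes $1,\dots,T$ from the fastest growth to the slowest, where $T=0$ is possible. Let $Y_\tau$ be the union of the first $\tau$ classes, with $Y_0=\emptyset$.

Each $Y_\tau$ with $\tau\ge1$ is admissible, as we now check from (2).

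- The weights are symmetric and nonincreasing in each index. This gives property 1.
- If $j>\beta$, then $s_j^k$ has a positive limit, so $W_{ij}^k=\eta_i^k/s_j^k$ is bounded. Hence $Y_\tau\subseteq\{1,\dots,\beta\}^2$.
- If $i,i'\le\alpha$, then $W^k_{ij}/W^k_{i'j}=\eta^k_i/\eta^k_{i'}$ has a finite positive limit. This gives property 3. Since $(1,1)\in Y_\tau$, symmetry then gives $\{1,\dots,\alpha\}^2\subseteq Y_\tau$.

Put $R_\tau^k=J_k^*U_{Y_\tau}(c^k)$ and $R_\tau=\bar J^*U_{Y_\tau}(\bar c)$. Their dimensions agree for large $k$, by (R) if $\tau\ge1$ and by A1 if $\tau=0$. Therefore the orthogonal projections onto $R^k_\tau$ converge to the projection onto $R_\tau$.

We show by induction that $u\perp R_\tau$. The equation $D_k\omega^k=J_ku^k-b^k$ has zero $\Re^m$-component, so $u\perp R_0$. Its other components give

$$((I-D_k)\omega^k)_{ij}=W^k_{ij}\,(J_ku^k-b^k)_{ij}.$$

Suppose that $u\perp R_{\tau-1}$, where $1\le\tau\le T+1$. Let $\tilde u^k$ be the projection of $u$ onto $(R^k_{\tau-1})^\perp$. Then $\tilde u^k\to u$ and $J_k\tilde u^k\perp U_{Y_{\tau-1}}(c^k)$. Multiplying the first component of (5) by $\tilde u^k$, we obtain

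$$(\tilde u^k)^\top H_ku^k+\sum_{i\le j,\ (i,j)\notin Y_{\tau-1}}W^k_{ij}\bigl\langle(J_k\tilde u^k)_{ij},(J_ku^k-b^k)_{ij}\bigr\rangle=(\tilde u^k)^\top a^k. \tag{7}$$

If $\tau\le T$, divide (7) by a weight of class $\tau$ and let $k\to\infty$. A combination of the numbers $\|(\bar Ju)_{ij}\|^2$ over class $\tau$, with positive coefficients, then equals zero. Hence $u\perp R_\tau$, and the induction continues.

For $\tau=T+1$, all weights in (7) are bounded. Passing to the limit gives $u^\top\bar Hu\le0$, which contradicts $\|u\|=1$. □

## 4 Lipschitz stability

A *localization* is a map $S$, defined near $\bar\pi$, such that $S(\pi)$ is the only stationary point of $\mathrm Q(\pi)$ in some fixed neighborhood of $\bar y$. The next theorem does not assume convexity.

**Theorem 1.** *Under A1, the following statements are equivalent.*

1. *There is a Lipschitz continuous localization.*
2. *Condition (R) holds, and there is a localization $S$ that is continuous at $\bar\pi$ and Lipschitz in $q$, uniformly in $(x,p)$.*

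*Proof.* We first assume statement 2. Take $\delta$ from Proposition 1 for $H=I$. Shrink it so that $w$ is bounded and $\partial h/\partial y$ is onto on the consistent tuples of deviation at most $\delta$. Below, $C$ denotes constants independent of the parameters and of $\mu$.

Let $(x,p,q)$ and $(x',p',q)$ be close to $\bar\pi$. Put $y=S(x,p,q)$, and choose $w$ solving (4) with $\mu=0$. For small $\mu>0$, set $p_\mu=\Pi_\mu(w)-F(x,y)$. Then $(x,p_\mu,y,w,\mu)$ is consistent with deviation below $\delta/2$, and $p_\mu\to p$ as $\mu\to0$.

Let $(x(t),p(t))$, $0\le t\le1$, run along the segment from $(x,p_\mu)$ to $(x',p')$, and let $\Delta$ be its length. Starting from $(y,w)$, solve the differential equation

$$\mathcal L(\dot y,\dot w)=\Bigl(0,\ -\dot p-\frac{\partial F}{\partial x}\dot x\Bigr),\qquad H=I. \tag{8}$$

It is well defined by Lemma 1, and its second component preserves consistency. While the deviation is at most $\delta$, (6) gives $\|\dot y\|\le C\Delta$. The first component says that $J^*\dot\lambda=\dot y$. Thus $v=J^*\lambda$ satisfies

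$$\|\dot v\|=\|\dot y+\dot J^*\lambda\|\le C\Delta.$$

For small $\Delta$, the deviation therefore stays below $\delta$ and $w(t)$ stays bounded. Hence the solution exists on $[0,1]$.

Let $\mu\to0$ along a sequence for which the endpoints converge. We obtain a consistent tuple $(x',p',y',w',0)$ with

$$\|y'-y\|+\|v'-v\|\le C\|(x',p')-(x,p)\|,\qquad v=\nabla_yg(x,y)-q.$$

Put $q'=\nabla_yg(x',y')-v'$. Then $\|q'-q\|\le C\|(x',p')-(x,p)\|$, and $y'$ is stationary for $\mathrm Q(x',p',q')$. So $y'=S(x',p',q')$, and

$$\|S(x',p',q)-S(x,p,q)\|\le C\|q-q'\|+\|y'-y\|\le C\|(x',p')-(x,p)\|.$$

This proves statement 1.

Conversely, let $S$ be a localization with Lipschitz constant $L$, and suppose that (R) fails for some $\lambda=(\zeta,\eta)$, $\bar c$ and $Y$. Rank is lower semicontinuous. Hence there are points $(x^k,y^k,c^k)\to(\bar x,\bar y,\bar c)$ at which the rank of $J_k^*$ on $U_k=U_Y(c^k)$ exceeds its value at the limit. The least positive singular value $\sigma_k$ of $J_k^*|_{U_k}$ then tends to zero.

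We construct eigenvalues for which the weights on $Y$ dominate all others. Let $\alpha'$ be the number of diagonal pairs in $Y$, so that $\alpha\le\alpha'\le\beta$. Let $\rho_j$ be the length of column $j$ of $Y$. For $j>\alpha'$ we have $\rho_j\le\alpha'$, and either $\rho_j=0$ or $\rho_j\ge\alpha$. For small $\varepsilon>0$, set

$$z_j(\varepsilon)=\begin{cases}\bar z_j,& j\le\alpha\text{ or }j>\beta,\\ -\varepsilon^{\,j-\alpha},&\alpha<j\le\alpha',\\ \varepsilon^{\,\rho_j-\alpha+2},&\alpha'<j\le\beta,\ \rho_j>0,\\ \varepsilon,&\alpha'<j\le\beta,\ \rho_j=0.\end{cases}$$

These numbers are nonzero and tend to $\bar z_j$. For $i\le\alpha'$, $|z_i(\varepsilon)|$ has exact order $\varepsilon^{\max\{i-\alpha,0\}}$. Since $(i,j)\in Y$ means $i\le\rho_j$, formula (3) gives

$$1/W_{ij}\le C\varepsilon^2\quad\text{on }Y,\qquad W_{ij}\le C/\varepsilon\quad\text{outside }Y. \tag{9}$$

Take $k$ large and $\varepsilon$ small, and put $w=(-\zeta,\sum_jz_j(\varepsilon)c_j^k)$. With $x=x^k$ and $\mu=0$, the equations (4) define $(p,q)$ as a differentiable function of $(y',w')$ near $(y^k,w)$. These parameters are close to $\bar\pi$, so $y'=S(x^k,p,q)$. Differentiating the Lipschitz inequality yields

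$$\|u\|\le L\|\mathcal L(u,\omega)\|\qquad\text{for all }(u,\omega). \tag{10}$$

Here $H$ is the Hessian of the Lagrangian, which is bounded independently of $k$ and $\varepsilon$.

Write $J=J_k$, $U=U_k$ and $R=J^*U$, and let $P_U$ be the orthogonal projection onto $U$. Both $U$ and $U^\perp$ are invariant under $D$. By (9), the operator $W=(I-D)D^{-1}$ on $U^\perp$ has norm at most $C/\varepsilon$. The operator $D(I-D)^{-1}$ on $U$ has norm at most $C\varepsilon^2$. Define

$$B=H+J^*W(I-P_U)J,\qquad\text{so that}\quad\|B\|\le C/\varepsilon.$$

Choose a unit vector $u^\circ\in R$ with $\|P_UJu^\circ\|=\sigma_k$. The space $\Re u^\circ\oplus R^\perp$ has larger dimension than $R^\perp$, so it contains a unit vector $u$ with $Bu\in R$. Because $P_UJ$ vanishes on $R^\perp$, we have $\|P_UJu\|\le\sigma_k$.

Take $\nu\in U$ with $J^*\nu=-Bu$ and $\|\nu\|\le C/(\sigma_k\varepsilon)$, and put

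$$\omega=D^{-1}(I-P_U)Ju+(I-D)^{-1}\nu.$$

Then

$$\mathcal L(u,\omega)=\bigl(0,\ P_UJu-D(I-D)^{-1}\nu\bigr),$$

so (10) gives $1\le L(\sigma_k+C\varepsilon/\sigma_k)$. Letting first $\varepsilon\to0$ and then $k\to\infty$, we reach a contradiction. □

Under A2 and A3, the solution $y_0$ is continuous and is Lipschitz in $q$ with constant $1/\kappa$. In that case Lipschitz stability is equivalent to (R) alone.

We now evaluate (R) in three cases, each under A1 and with $m=0$. The first covers linear constraints with ellipsoidal uncertainty, away from the vertices of the cones. There, $n_i$ below is proportional to the worst-case coefficient vector, and $E_i$ is the linear span of the ellipsoid.

**Corollary 1.** *Let $\mathcal K$ be a product of half-lines and cones $\mathcal K^{l_i}$ with $l_i\ge3$, where $\bar s$ is nonzero in each of the latter blocks. Let $J$ be constant, with blocks $J_i$. For each active block, let $c^i$ be its primitive idempotent orthogonal to $\bar s$, and put $n_i=J_i^*c^i$ and $E_i=\operatorname{range}J_i^*$. Then (R) holds if and only if*

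$$\operatorname{rank}\{n_i\mid i\in I\}=\min_{T\subseteq I}\Bigl(\dim\sum_{i\in T}E_i+|I\setminus T|\Bigr)$$

*for every set $I$ of active blocks that contains the support of some multiplier.*

*Proof.* The first $\beta$ idempotents of an adapted frame are the $c^i$, and they lie in different blocks. The spaces $U_Y(\bar c)$ are therefore the spans of $\{c^i\mid i\in I\}$ for the stated sets $I$.

We use the defect form of Rado's theorem. It says that the largest rank of a selection $a_i\in A_i$, $i\in I$, from nonempty sets of vectors is $\min_T(\dim\operatorname{span}\bigcup_{i\in T}A_i+|I\setminus T|)$. The primitive idempotents in any neighborhood of $c^i$ span their block, so their images under $J_i^*$ span $E_i$. The right-hand side is thus the largest rank attained in every small neighborhood of $\bar c$. □

For example, three discs in the plane with pairwise nonparallel normals at $\bar y$ pass this test, although they are degenerate. Two discs with the same normal do not.

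**Corollary 2.** *Let $\mathcal K=\mathcal K^l$ with $l\ge3$, and let $\bar s=0$. Then (R) holds if and only if $J$ has locally constant rank and either $\operatorname{rank}\bar J\in\{1,l\}$ or $\Lambda\cap\operatorname{int}\mathcal K\ne\emptyset$.*

*Proof.* The possible spaces $U_Y(c)$ are $\{0\}$, $\Re c_1$, $c_2^\perp$ and $\mathbb V$. The rank on $\Re c_1$ is one by A1. The space $\mathbb V$ always occurs, and it requires $J$ to have constant rank. Assume this. If the rank is $l$, the problem is nondegenerate, so suppose it is smaller.

The nonzero space $\ker J^*$ varies continuously, and the idempotents near $\bar c_2$ span $\mathbb V$. Hence the rank on $c_2^\perp$ fails to be locally constant exactly when $\bar c_2\in\operatorname{range}\bar J$. It follows that (R) fails exactly when $\operatorname{range}\bar J$ contains a nonzero boundary point $s$ of $\mathcal K$ orthogonal to some multiplier.

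Such an $s$ is orthogonal to all multipliers, since they differ by elements of $\ker\bar J^*$. So no multiplier is interior. By A1, $\operatorname{range}\bar J$ also meets $\operatorname{int}\mathcal K$, so $\operatorname{rank}\bar J\ge2$.

Conversely, suppose that no multiplier is interior and that $\operatorname{rank}\bar J\ge2$. Take $\eta\in\Lambda$. If $\eta\neq0$, separating $\eta+\ker\bar J^*$ from $\operatorname{int}\mathcal K$ gives the required $s$. If $\eta=0$, the unit sphere of $\operatorname{range}\bar J$ is connected and meets both $\operatorname{int}\mathcal K$ and its negative. It therefore meets the boundary of $\mathcal K$. □

**Corollary 3.** *Let $\mathcal K$ be a single real semidefinite cone, and let $\bar v=0$ and $\operatorname{rank}\bar J\ge2$. Then (R) is equivalent to nondegeneracy.*

*Proof.* Assume (R). For a subspace $T$, let $\mathcal S(T)$ denote the symmetric matrices with range in $T$. Put $E=\ker\bar s$, and let $M$ be the orthogonal projection of $\operatorname{range}\bar J$ onto $\mathcal S(E)$. We must show that $M=\mathcal S(E)$. By A1, $\Lambda=\{0\}$ and $M$ contains a matrix that is positive definite on $E$. We may thus assume $\beta=\dim E\ge2$.

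Suppose first that $\dim M=1$, and let $v_1,\dots,v_\beta$ be an orthonormal basis of $E$. By (R), $\bar J^*$ has rank one on $\mathcal S(\operatorname{span}\{v,v_2,\dots,v_\beta\})$ for all $v$ near $v_1$. So $\bar J^*(vv^\top)$ is a multiple of $\bar J^*(v_2v_2^\top)$, which is nonzero by A1. These matrices $vv^\top$ span $\mathbb V$, contradicting $\operatorname{rank}\bar J\ge2$. Hence $\dim M\ge2$.

For $T\subseteq E$, the orthogonal complement of $\mathcal S(T)$ in $\mathcal S(E)$ is one of the spaces $U_Y(\bar c)$. The rank of $\bar J^*$ on it is $\dim M-\dim(M\cap\mathcal S(T))$. By (R) and connectedness of the Grassmannian, $\dim(M\cap\mathcal S(T))$ depends only on $\dim T$.

Take an extreme ray of $M\cap\mathcal K$, with range $T_0$ of dimension $t$. Then $M\cap\mathcal S(T_0)$ is a line, and so $t<\beta$. It follows that $M$ contains no nonzero matrix of rank below $t$, and that $M\cap\mathcal S(T)=\Re Z_T$ is a line whenever $\dim T=t$. Each $Z_T$ is nonsingular on $T$. By continuity and connectedness, we can take it positive definite on $T$.

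Suppose that $t\ge2$. Choose distinct $t$-dimensional spaces $T,T'$ whose sum has dimension $t+1$. On this sum, $Z=Z_T+Z_{T'}$ is positive definite. Let $\tau_1\le\dots\le\tau_{t+1}$ be the eigenvalues of $Z_T$ relative to $Z$. The nonzero matrix $Z_T-\tau_2Z\in M$ has rank at most $t$, so it is semidefinite of rank exactly $t$. But that rank forces $\tau_1<\tau_2<\tau_3$, which makes it indefinite.

Hence $t=1$. Then $M$ contains every rank-one matrix in $\mathcal S(E)$, so $M=\mathcal S(E)$. □

Consider one strictly feasible linear matrix inequality with $\operatorname{rank}\bar J\ge2$. Corollary 3 shows that no constraint qualification weaker than nondegeneracy gives Lipschitz stability for *all* strongly convex objectives. This is why (R) has to involve the multipliers.

## 5 Smoothing method

In this section we assume A2 and A3. On $\operatorname{int}\mathcal K$, the map $s\mapsto-s^{-1}$ is the gradient of a logarithmic barrier $\psi$. For $\mu>0$, (4) is the optimality system obtained by replacing the cone constraint with the objective term $\mu^2\psi(s)$. For $\pi$ near $\bar\pi$, it therefore has a unique solution, whose $y$-component we call $y_\mu(\pi)$.

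By Lemma 1, $y_\mu$ is continuously differentiable. The duality gap at $y_\mu(\pi)$ is $\mu^2\|e\|^2$, so strong convexity gives

$$\|y_\mu(\pi)-y_0(\pi)\|\le\sqrt{2/\kappa}\,\|e\|\,\mu. \tag{11}$$

**Theorem 2.** *Under A2 and A3, the following statements are equivalent.*

1. *Condition (R) holds.*
2. *The solution $y_0$ is Lipschitz continuous near $\bar\pi$.*
3. *The derivatives $\nabla y_\mu(\pi)$ are bounded uniformly for $\pi$ near $\bar\pi$ and all small $\mu>0$.*

*Proof.* Assume (R). By (11), the deviation of the solution of (4) tends to zero as $(\pi,\mu)\to(\bar\pi,0)$. By Lemma 1, $\lambda$ is bounded. Together with A2, this gives $\kappa I\preceq H\preceq\kappa_2I$ for some $\kappa_2$. Differentiating (4) in a direction $\dot\pi$ gives $\|\mathcal L(\dot y,\dot w)\|\le C\|\dot\pi\|$. Proposition 1 now yields statement 3.

Statement 3 implies statement 2 by (11), and statement 2 implies (R) by Theorem 1. □

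Thus CHKS smoothing preserves Lipschitz stability whenever the exact solution has it. The logarithmic-exponential function, which is the second example in [6], does not.

**Example 1.** Take $\mathcal K=\mathcal K^3$, $G(x,y)=(y_1,y_2,x)$ and $g=\frac12\|y\|^2+2y_1-y_2$. At $\bar x=0$ we have $\bar y=0$ and $\Lambda=\{(2,-1,t)\mid t^2\le3\}$. Condition (R) holds by Corollary 2.

Now replace $\phi_\mu$ by $\phi(t)=\mu\log(1+\exp(t/\mu))$. For $z=(-2,1,t)$, the point $(y_1,y_2,x)=P_\mu(z)$ solves (4) with $p=0$ and $q=0$. Put $z_\pm=-2\pm\sqrt{1+t^2}$ and $a=t/\sqrt{1+t^2}$. The derivative formula of Section 2.3 gives

$$\frac{dy_1}{dt}=a\,\frac{\phi'(z_+)-\phi'(z_-)}2,\qquad \frac{dx}{dt}=a^2\,\frac{\phi'(z_+)+\phi'(z_-)}2+(1-a^2)\frac{\phi(z_+)-\phi(z_-)}{z_+-z_-}.$$

At $t=\sqrt\mu$, these are asymptotic to $\frac12\sqrt\mu\exp(z_+/\mu)$ and $\mu\exp(z_+/\mu)$ as $\mu\to0$. Hence $x\to0$ while $dy_1/dx\sim1/(2\sqrt\mu)$.

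We return to CHKS smoothing. Let $X=\{x\mid\tilde g(x)\le0,\ \tilde h(x)=0\}$, with $\tilde g$ and $\tilde h$ continuously differentiable. The smoothing method computes KKT points of

$$\mathrm P_\mu:\quad\min\ f(x,y)\quad\text{s.t.}\quad x\in X,\quad\text{(4) holds with }p=0,\ q=0,$$

while $\mu$ tends to zero. We need one assumption on the upper level.

**A 4.** *At $\bar x\in X$, the gradients of the components of $\tilde h$ and of the active components of $\tilde g$ are linearly independent.*

Let $N$ be the derivative of $\nabla_yg-J^*\lambda$ in $x$, with $\lambda$ fixed. Besides feasibility, the KKT conditions of $\mathrm P_\mu$ are

$$\begin{aligned}&\nabla_xf+N^\top\theta+(\partial F/\partial x)^*\sigma+\nabla\tilde g\,\nu+\nabla\tilde h\,\xi=0,\qquad \nu\ge0,\quad\nu^\top\tilde g=0,\\ &\nabla_yf+H\theta+J^*\sigma=0,\qquad (I-D)J\theta=D\sigma .\end{aligned} \tag{12}$$

A feasible point of $\mathrm P_0$ is *Clarke stationary* if (12) holds for some $D$ in the Clarke Jacobian $\partial\Pi_0(w)$. For the problem of [6], this is the stationarity condition used there, after a linear change of multipliers.

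**Theorem 3.** *Let $\mu_k>0$ tend to zero, and let $(x^k,y^k,w^k)$ be KKT points of $\mathrm P_{\mu_k}$ with $x^k\to\bar x$. Assume A2–A4 and (R) at $\bar x$. Then $y^k\to\bar y$, and $w^k$ and the multipliers $(\theta^k,\sigma^k,\nu^k,\xi^k)$ are bounded. Every accumulation point of $(x^k,y^k,w^k)$ is Clarke stationary for $\mathrm P_0$.*

*Proof.* The claims on $y^k$ and $w^k$ follow from (11) and Lemma 1. As in the proof of Theorem 2, (6) holds for large $k$.

The second line of (12) reads $\mathcal L^*(\theta,\sigma)=(-\nabla_yf,0)$. Choose $(u,\omega)$ with $\mathcal L(u,\omega)=(\theta,\sigma)$. Then

$$\|(\theta,\sigma)\|^2=-\nabla_yf^\top u\le\Gamma\,\|\nabla_yf\|\,\|(\theta,\sigma)\|,$$

so $(\theta^k,\sigma^k)$ is bounded. The first line of (12) and A4 then bound $(\nu^k,\xi^k)$.

Pass to a subsequence along which all these quantities converge, together with the bounded operators $D_k$. Let $z^k\to z^*$. It remains to show that $\lim\nabla P_{\mu_k}(z^k)\in\partial P_0(z^*)$. For second-order cones this is proved in [6], and the following argument covers all symmetric cones.

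The probability density $\rho(\tau)=2(\tau^2+4)^{-3/2}$ satisfies $\phi_\mu(t)=\int\max\{t+\mu\tau,0\}\rho(\tau)\,d\tau$. Taking divided differences gives

$$\nabla P_\mu(z)=\int\nabla P_0(z+\mu\tau e)\,\rho(\tau)\,d\tau .$$

The integrand exists for all but finitely many $\tau$, and $\|\nabla P_0\|\le1$. For almost every $\tau$, the distance from $\nabla P_0(z^k+\mu_k\tau e)$ to the compact convex set $\partial P_0(z^*)$ tends to zero. Dominated convergence finishes the proof. □

Suppose that $X$ is nonempty and compact, and that A2–A4 and (R) hold at each of its points. Then $f(x,y_\mu(x,0,0))$ attains its minimum on $X$. By Lemma 1 and A4, a minimizer gives a KKT point of $\mathrm P_\mu$. So the method is well defined, its iterates are bounded, and all their accumulation points are Clarke stationary.

## 6 Stability without the rank condition

Under A2 and A3 alone, general perturbation theory gives the Hölder exponent $1/2$ [5]. For second-order cones we can determine the best exponent at the reference point.

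We use the following error bound [11], which extends that of Sturm [18]. Let $\mathcal F$ be a product of zero cones, rays and $d$ second-order cones, and let $\mathcal A$ be an affine set that meets $\mathcal F$. On every bounded set,

$$\operatorname{dist}(\eta,\mathcal F\cap\mathcal A)\le C\bigl(\operatorname{dist}(\eta,\mathcal F)+\operatorname{dist}(\eta,\mathcal A)\bigr)^{2^{-d}}. \tag{13}$$

**Theorem 4.** *Assume A2 and A3, and let $\mathcal K$ be a product of half-lines and second-order cones. Let $d$ be the number of blocks of dimension at least three in which $\bar s$ vanishes. Then, for $\pi$ near $\bar\pi$,*

$$\|y_0(\pi)-\bar y\|\le C\|\pi-\bar\pi\|^{2^d/(2^{d+1}-1)}.$$

*For every $d\ge1$ the exponent is best possible, even with a quadratic objective, affine constraints and a scalar right-hand side parameter.*

*Proof.* Put $y=y_0(\pi)$, $t=\|\pi-\bar\pi\|$ and $\delta=t+\|y-\bar y\|$. Let $\lambda=(\zeta,\eta)$ be a multiplier at $y$, and let $\bar\lambda$ be its nearest point in $\Lambda$. Both are bounded by Lemma 1.

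Let $\ell_\pi(y,\lambda)=g(x,y)-q^\top y-\langle\lambda,F(x,y)+p\rangle$. Strong convexity and complementarity give

$$\ell_\pi(\bar y,\lambda)-\ell_\pi(y,\bar\lambda)\ge\tfrac\kappa2\|y-\bar y\|^2,\qquad \ell_{\bar\pi}(y,\bar\lambda)-\ell_{\bar\pi}(\bar y,\lambda)\ge\tfrac\kappa2\|y-\bar y\|^2.$$

The gradient of $\ell_\pi-\ell_{\bar\pi}$ is $O(t)$ on bounded sets. Adding the two inequalities, we get

$$\kappa\|y-\bar y\|^2\le Ct\bigl(\|y-\bar y\|+\|\lambda-\bar\lambda\|\bigr). \tag{14}$$

The face $\mathcal F=\mathcal K\cap\bar s^\perp$ has the form required in (13). We claim that $\operatorname{dist}(\eta,\mathcal F)=O(\delta)$.

- In a block where $\bar s$ is interior, $\eta$ vanishes.
- In a block where $\bar s$ vanishes, $\mathcal F$ is the whole cone.
- In a block where $\bar s$ is a nonzero boundary point, $\eta$ is a bounded nonnegative multiple of the reflection $(s_1,-s_2)$ of the slack $s=(s_1,s_2)$. Moreover $s-\bar s=O(\delta)$.

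This proves the claim. We also have $\bar J^*\lambda-\bar v=O(\delta)$. Apply (13) to $\mathcal A=\{\eta'\mid\bar J^*(\zeta',\eta')=\bar v\text{ for some }\zeta'\}$, and use surjectivity of $\partial h/\partial y$ to control $\zeta$. This gives $\|\lambda-\bar\lambda\|=O(\delta^{2^{-d}})$.

If $\|y-\bar y\|\le t$, the asserted bound is clear. Otherwise (14) gives $\|y-\bar y\|^{2-2^{-d}}\le Ct$, which is again the asserted bound.

For sharpness, identify $\mathcal K^3$ with the $2\times2$ semidefinite cone and consider

$$\min\ \sum_{j=1}^d\Bigl(a_j+\tfrac12a_j^2+\tfrac12b_j^2\Bigr)\quad\text{s.t.}\quad\begin{pmatrix}a_j&b_{j+1}\\ b_{j+1}&b_j\end{pmatrix}\succeq0\quad(j=1,\dots,d),$$

where $b_{d+1}=x$. Assumptions A2 and A3 hold, and the solution at $x=0$ is zero.

Let $x=\varepsilon^{2-2^{-d}}$ with $0<\varepsilon<1$. The point $a_j=\varepsilon^2$, $b_j=\varepsilon^{2-2^{1-j}}$ is feasible and has value at most $2d\varepsilon^2$. Hence the optimal solution satisfies $a_j\le2d\varepsilon^2$. The inequalities $b_{j+1}^2\le a_jb_j$ give

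$$x^{2^d}\le b_1\prod_{j=1}^da_j^{2^{j-1}}\le b_1(2d\varepsilon^2)^{2^d-1}.$$

Therefore $b_1\ge(2d)^{1-2^d}\varepsilon$, and $\varepsilon=x^{2^d/(2^{d+1}-1)}$. □

## 7 Concluding remarks

For strongly convex programs over symmetric cones under Slater's condition, one rank condition characterizes both Lipschitz stability of the solution and uniform boundedness of the CHKS-smoothed derivatives. For this smoothing function, it replaces the full rank and nonsingularity assumptions of [6] and makes the hypothesis on the multiplier sequence unnecessary.

The results have three limitations. Necessity of (R) refers to canonical perturbations, so a particular parametrization by $x$ alone may be Lipschitz without it. Theorem 3 gives Clarke stationarity of the KKT reformulation, which is only a necessary optimality condition. For nonconvex problems, Theorem 1 leaves uniform tilt stability as a separate requirement. An explicit characterization of that requirement for degenerate conic programs, and the complexity of testing (R), are left for further study.
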